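\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Av}{\mathsf{M}}
\newcommand{\vs}{\varsigma}
\newcommand{\epsi}{\varepsilon}
\newcommand{\pw}{\partial_w}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A two-thirds law for the optimality gap of binary interaction controls with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
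\maketitle

\begin{abstract}
Boltzmann-type control steers a large population through a rule that sees only the two agents taking part in an interaction. We study what this restriction costs when the rule is chosen in the best possible way. Opinions are scalar, interactions are smooth and bounded, the noise is additive with variance $\vs$ per unit time, and a quadratic control cost is paid in each interaction. One rule must serve a finite, linearly independent family of bounded initial densities. Their noiseless optimal feedbacks are assumed Lipschitz and nondegenerate, and two of the optimal flows must overlap with different controls and velocities. In the Fokker--Planck regime, the smallest worst-case gap to the mean-field optimum then has exact order $\vs^{2/3}$ as $\vs\to0$. For rules that see $k\ge2$ agents the order is $\vs^{k/(k+1)}$. The rate is attained by arranging the population in branching lanes from which a random pair can read the optimal plan. We also show that, when the noise and the interaction step are small, a binary rule drawn from a finite list is nearly optimal in expectation for all initial densities on $[-1,1]$ with a given bound. This last result needs no convexity or nondegeneracy.
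\end{abstract}

\section{Introduction}

Optimal control of many interacting agents is expensive, and its mean-field limit \cite{FS} still couples a forward and a backward equation. Albi, Herty and Pareschi \cite{AHP} proposed to avoid this difficulty by computing a control for two agents and placing it inside the collisions of a Boltzmann model of opinion formation \cite{PT,Tos}. The method has since been used for leader--follower systems, wealth distribution, traffic and high-dimensional swarms \cite{ABK,APZ,DPT,TZ}.

The microscopic problem concerns $N$ agents whose opinions obey
\begin{equation}\label{eq:micro}
dw_i=\Big(\frac1N\sum_{j=1}^NK(w_i,w_j)+\alpha_i\Big)dt+\sqrt\vs\,dB_i ,
\end{equation}
where the controls $\alpha_i$ should minimize
\begin{equation}\label{eq:microcost}
\EE\int_0^T\frac1N\sum_{i=1}^N\Big(L(w_i)+\frac\nu2\alpha_i^2\Big)dt .
\end{equation}
The prototype is $K(w,v)=P(w,v)(v-w)$ and $L(w)=\frac12(w-w_d)^2$, with $w_d$ the desired opinion. The kinetic approach replaces \eqref{eq:micro} by random encounters at rate $1/\epsi$, with outcome
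\begin{equation}\label{eq:binary}
\begin{aligned}
w^*&=w+\epsi\big(K(w,v)+u(t,w,v)\big)+\Theta_1,\\
v^*&=v+\epsi\big(K(v,w)+u(t,v,w)\big)+\Theta_2 .
\end{aligned}
\end{equation}
The $\Theta_i$ are centered with variance $\epsi\vs$, and an agent that receives the control $u$ in an encounter pays $\epsi\nu u^2/2$. The rule $u$ is fixed in advance. It has no memory and no access to the distribution of the population.

How close to the optimum can such a description come? For a known initial distribution the question is trivial, since the optimal feedback is itself a rule that ignores the partner. The purpose of a rule, however, is to work for more than one population. We therefore consider the smallest loss that a single rule can guarantee over several initial distributions.

Our main result, Theorem \ref{th:main}, determines the order of this loss in the Fokker--Planck limit $\epsi\to0$. It is $\vs^{2/3}$ for binary rules and $\vs^{k/(k+1)}$ for rules that see $k$ agents. We work on the real line, with smooth bounded $K$ and constant diffusion. The theorem concerns finitely many linearly independent initial densities with Lipschitz, nondegenerate optimal feedbacks, two of which conflict in the sense of Definition \ref{def:reg}. The lower bound holds for all bounded measurable rules and uses only the conflicting pair, so it applies to every larger class of data. Uniformly Lipschitz rules do much worse and lose an amount of order one. As a complement, Theorem \ref{th:all} shows that randomized binary rules become optimal over all densities on $[-1,1]$ with a given bound as $\epsi$ and $\vs$ tend to zero. No rate is obtained for that class.

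The exponent has a simple heuristic explanation. A pair can recognize the population it came from if each population travels in its own system of thin lanes. Gathering the agents in lanes with spacing $\ell$ costs $\ell^2$. Holding a lane at width $h$ against the noise costs $\vs^2/h^2$. On a line, lanes of populations with different velocities must cross, and all $k$ observed agents sit at crossings with probability $(h/\ell)^k$. The minimum of
\[
\ell^2+\frac{\vs^2}{h^2}+\Big(\frac h\ell\Big)^k
\]
has order $\vs^{k/(k+1)}$. We must show that no other arrangement does better, and that a memoryless rule can create these lanes from overlapping initial data.

Earlier work evaluates particular controls. Albi, Choi, Fornasier and Kalise \cite{ACFK} inserted the two-agent Bellman feedback in the collisions and found numerically that it is close to optimal. Herty and Zanella \cite{HZ} proved performance bounds for mean-field predictive control in terms of the horizon. For Markov decision problems, policies based on a sample of the population are nearly optimal when the sample becomes large \cite{AKQ,BBK}. Here the sample size is fixed and the optimization is over all rules. We know of no earlier sharp bound for that problem.

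Several ideas in the proofs come from elsewhere. Signalling by quantization of the state goes back to Witsenhausen \cite{Wit}; see also \cite{GS}. The closest construction for nonlocal continuity equations is that of Geshkovski, Rigollet and Ruiz-Balet \cite{GRR}, who separate the supports of finitely many measures in order to steer them with one vector field. Their problem has no noise and no optimality requirement. Our lanes refine towards the initial time like the branched patterns of Kohn and M\"uller \cite{KM} and of transport networks \cite{BW}. The lower bound is a quantitative div--curl argument \cite{Tar}, which combines an interaction functional in the spirit of Glimm \cite{Gli} with renormalization \cite{DL}.

Section \ref{sec:model} defines the problem, states the main theorem and reduces it to a tracking estimate. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds. Section \ref{sec:all} treats the Boltzmann model with arbitrary bounded initial densities. Section \ref{sec:ex} verifies the assumptions for consensus models, and Section \ref{sec:concl} lists what remains open.

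\section{Controls embedded in the interactions}\label{sec:model}

Fix $T,\nu>0$ and $\Lambda>1/2$. We assume that $K\in C^2(\R^2)$ is bounded together with its first and second derivatives, and that $L\in C^2(\R)$ is nonnegative with $L'$ and $L''$ bounded. Let $\D$ be the set of probability densities supported in $\I=[-1,1]$ and bounded by $\Lambda$. We write $W_p$ for the Wasserstein distances and
\[
\K[f](w)=\int K(w,v)f(dv).
\]
Constants $c,C>0$ may change from line to line. They do not depend on $\vs$, and they depend on the rule only when written $C_u$.

\subsection{The mean-field optimum and the kinetic models}

A \emph{controlled process} with noise $\vs\ge0$ and datum $f_0$ is a solution of
\begin{equation}\label{eq:process}
dX_t=\big(\K[\mathrm{Law}(X_t)](X_t)+\alpha_t\big)dt+\sqrt\vs\,dB_t,\qquad X_0\sim f_0,
\end{equation}
on some filtered probability space, with $\alpha$ progressively measurable and $\|\alpha\|^2:=\EE\int_0^T\alpha_t^2\,dt$ finite. Its cost is
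\[
\mathcal J=\EE\int_0^T\Big(L(X_t)+\frac\nu2\alpha_t^2\Big)dt .
\]
The infimum of $\mathcal J$ is the mean-field optimum $V_\vs(f_0)$. The infimum over deterministic $\alpha$ is denoted by $V^{\rm c}_\vs(f_0)$. It corresponds to one control common to all agents, as in the microscopic problem of \cite{AHP}.

A \emph{rule of order $k$} is a bounded Borel function $u(t,w_1,\dots,w_k)$. It gives the control of an agent at $w_1$ who observes independent partners at $w_2,\dots,w_k$. We call it \emph{Lipschitz} if it is Lipschitz in the opinions, uniformly in $t$. A \emph{feedback} is a Lipschitz rule $a(t,w)$ of order one. For $k=2$ the encounters \eqref{eq:binary} lead to the Boltzmann equation
\begin{equation}\label{eq:boltz}
\frac d{dt}\int\varphi\, df_t=\frac1\epsi\iint\EE\big[\varphi(w^*)-\varphi(w)\big]f_t(dw)f_t(dv).
\end{equation}
The Fokker--Planck model associated with the quasi-invariant limit $\epsi\to0$ is, for any order $k$,
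\begin{equation}\label{eq:FP}
\partial_tf+\pw\big((\K[f]+\U[f])f\big)=\frac\vs2\,\pw^2f,\qquad
\U[f_t](w)=\int u(t,w,\cdot)\,df_t^{\otimes(k-1)} .
\end{equation}
In both models the cost is
\begin{equation}\label{eq:cost}
\int_0^T\Big(\int L\,df_t+\frac\nu2\int u^2\,df_t^{\otimes k}\Big)dt .
\end{equation}
We denote it by $J_{\epsi,\vs}(u;f_0)$ for \eqref{eq:boltz} and by $J_\vs(u;f_0)=J_{0,\vs}(u;f_0)$ for \eqref{eq:FP}. The \emph{gap} of a rule is
\[
R_\vs(u;f_0)=J_\vs(u;f_0)-V_\vs(f_0).
\]

We use the following standard facts \cite{BKRS,Szn}. For Lipschitz rules both equations are well posed for all $\vs\ge0$ and all initial measures with a first moment. For $\vs>0$ and $f_0\in\D$, equation \eqref{eq:FP} has a unique weakly continuous probability solution for every rule. Indeed, the derivative of the heat kernel has $L^1$ norm $O((\vs t)^{-1/2})$, so Duhamel's formula is a contraction in total variation on short time intervals. This solution is bounded, belongs to $L^2(0,T;H^1(\R))$, has time-integrable Fisher information and satisfies the entropy identity. It is the law of a controlled process with $\alpha_t=\U[f_t](X_t)$. In particular $R_\vs\ge0$, by Jensen's inequality.

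\subsection{The two-thirds law}

For a feedback $a$ and $f_0\in\D$, let $\bar f$ solve \eqref{eq:FP} with $u=a$ and $\vs=0$. Let $b=\K[\bar f]+a$ be its velocity and $\Phi_t$ the flow of $b$. The flow is bi-Lipschitz, so $\bar f$ is bounded. For a controlled process we put $\bar X_t=\Phi_t(X_0)$ and $\bar\alpha_t=a(t,\bar X_t)$.

\begin{defn}\label{def:reg}
A datum $f_0\in\D$ is \emph{regular} if there are a continuous feedback $a$ and $c>0$ such that every noiseless controlled process with datum $f_0$ satisfies
\begin{equation}\label{eq:growth}
\mathcal J\ge J_0(a;f_0)+c\|\alpha-\bar\alpha\|^2 .
\end{equation}
Two regular data $f_0^1,f_0^2$ \emph{conflict} if the four functions $\bar f^1$, $\bar f^2$, $|a^1-a^2|$ and $|b^1-b^2|$ are bounded below by a positive constant on some open rectangle $\B\subset(0,T)\times\R$.
\end{defn}

Both conditions involve only the noiseless problem. We show in Section \ref{sec:ex} that all data are regular when $\nu$ is large. In a truncated linear consensus model they are regular for any given $\nu$, and overlapping data with different means conflict.

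\begin{thm}\label{th:main}
Let $k\ge2$ and let $f_0^1,\dots,f_0^M\in\D$ be regular. There are $c,C,\vs_0>0$, depending on the model, on $k$ and on these data, such that the following holds for $0<\vs\le\vs_0$.
\begin{itemize}
\item[(i)] If $f_0^1$ and $f_0^2$ conflict, then every rule $u$ of order $k$ satisfies
\[
R_\vs(u;f_0^1)+R_\vs(u;f_0^2)\ge c\,\vs^{k/(k+1)} .
\]
\item[(ii)] If $f_0^1,\dots,f_0^M$ are linearly independent, then some rule $u$ of order $k$ with $|u|\le C$ satisfies
\[
\max_jR_\vs(u;f_0^j)\le C\,\vs^{k/(k+1)} .
\]
\end{itemize}
Under both hypotheses, $\inf_u\max_jR_\vs(u;f_0^j)$ has exact order $\vs^{2/3}$ for binary rules.
\end{thm}

\begin{remark}
Since (i) bounds a sum, it also holds in expectation for a randomly drawn rule. It is essential in (i) that \eqref{eq:cost} charges the control applied in each encounter, as the two-agent problem of \cite{AHP} does. If only the average $\U[f]$ is charged, our upper bounds remain true, but we claim no lower bound. Part (i) concerns \eqref{eq:FP} and does not cover rules that vary with $\epsi$ in \eqref{eq:boltz}.
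\end{remark}

\subsection{Reduction to a tracking problem}

For a regular datum and a rule $u$, let $f$ solve \eqref{eq:FP} and define the tracking error
\[
\Err=\int_0^T\!\!\int\big|u(t,w_1,\dots,w_k)-a(t,w_1)\big|^2\,df_t^{\otimes k}\,dt .
\]

\begin{prop}\label{pr:track}
For a regular datum, every $\vs>0$ and every rule,
\[
c\Err-C\vs\le R_\vs(u;f_0)\le C(\Err+\vs),\qquad \sup_tW_2(f_t,\bar f_t)^2\le C(\Err+\vs).
\]
\end{prop}

\begin{proof}
Let $p$ be the bounded solution of the linear adjoint equation
\begin{equation}\label{eq:adj}
-\dot p_t(y)=L'(\Phi_ty)+\int\big[\partial_1K(\Phi_ty,\Phi_ty')p_t(y)+\partial_2K(\Phi_ty',\Phi_ty)p_t(y')\big]f_0(y')\,dy'
\end{equation}
with $p_T=0$. Take any controlled process, put $\delta=X-\bar X$, and write $p_t$ for $p_t(X_0)$. Primes on processes denote an independent copy. Adding $0=\EE\int_0^Td(p_t\delta_t)$ to the difference of the costs gives
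\begin{equation}\label{eq:ident}
\mathcal J-J_0(a;f_0)=\EE\int_0^T(\nu\bar\alpha+p)(\alpha-\bar\alpha)\,dt+\frac\nu2\|\alpha-\bar\alpha\|^2+\mathcal N(X),
\end{equation}
where
\begin{align*}
\mathcal N(X)=\EE\int_0^T\Big[&L(X)-L(\bar X)-L'(\bar X)\delta\\
&+p\big(K(X,X')-K(\bar X,\bar X')-\nabla K(\bar X,\bar X')\cdot(\delta,\delta')\big)\Big]dt .
\end{align*}
This identity holds for any feedback $a$. The bounds on the second derivatives and Gronwall's lemma give
\begin{equation}\label{eq:rem}
\begin{gathered}
|\mathcal N(X)-\mathcal N(Y)|\le C\|X-Y\|\big(\|X-\bar X\|+\|Y-\bar X\|\big),\\
\sup_t\EE\delta_t^2\le C\big(\|\alpha-\bar\alpha\|^2+\vs\big).
\end{gathered}
\end{equation}
Since $a$ is optimal without noise, the linear term in \eqref{eq:ident} vanishes, that is, $p=-\nu\bar\alpha$.

Let $Y$ be the noiseless process with the same $X_0$ and $\alpha$. Then $\|X-Y\|\le C\sqrt\vs$. Applying \eqref{eq:growth} to $Y$ and using \eqref{eq:ident}, \eqref{eq:rem} and Young's inequality, we obtain
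\begin{equation}\label{eq:two}
c\|\alpha-\bar\alpha\|^2-C\vs\le\mathcal J-V_0(f_0)\le C\big(\|\alpha-\bar\alpha\|^2+\vs\big).
\end{equation}
In particular $|V_\vs(f_0)-V_0(f_0)|\le C\vs$.

Now take the process with $\alpha_t=\U[f_t](X_t)$, and let $S=\int_0^T\!\int|u-\U[f_t](w_1)|^2df_t^{\otimes k}dt$. By orthogonality,
\[
J_\vs(u;f_0)=\mathcal J+\frac\nu2S,\qquad \Err=\|\alpha-a(\cdot,X)\|^2+S .
\]
Since $a$ is Lipschitz, Gronwall's lemma also gives $\sup_t\EE\delta_t^2\le C(\|\alpha-a(\cdot,X)\|^2+\vs)$. This proves the bound on $W_2$. Together with \eqref{eq:rem}, it shows that $\|\alpha-a(\cdot,X)\|^2+\vs$ and $\|\alpha-\bar\alpha\|^2+\vs$ are comparable. The bounds on $R_\vs$ now follow from \eqref{eq:two}.
\end{proof}

\section{A lower bound for all interaction rules}\label{sec:lower}

We show that two populations which nearly follow conflicting optimal flows must overlap. Their densities may be very concentrated, so this cannot be read off from weak convergence. In this section $\iint$ denotes integration over $(0,T)\times\R$.

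\subsection{Estimates for one population}

Fix a regular datum and a rule. Let $E$ be a number with $\Err+\vs\le E\le1$, and put $D=E/\vs\ge1$. Let $F$ and $\bar F$ be the distribution functions of $f$ and $\bar f$.

\begin{prop}\label{pr:apriori}
The density solves $\partial_tf+\pw((b+e)f)=0$ for a field $e$ such that
\[
\iint e^2f\le CE,\qquad \iint|e\,\pw f|\le CD .
\]
Moreover,
\[
\iint|F-\bar F|^2f\le CE,\qquad \iint f^2\le CD .
\]
\end{prop}

\begin{proof}
Put $e_0=\K[f-\bar f]+\U[f]-a$ and $e=e_0-\frac\vs2\pw f/f$. Proposition \ref{pr:track} and Jensen's inequality give $\iint e_0^2f\le CE$. Let $I=\iint|\pw f|^2/f$. The entropy identity reads
\[
\int f_T\log f_T-\int f_0\log f_0+\frac\vs2I=-\iint f\,\pw b+\iint e_0\,\pw f .
\]
The initial entropy is at most $\log\Lambda$. The final entropy is at least $-C$, because the second moment of $f_T$ is bounded. Hence $\vs I\le C+C\sqrt{EI}$, and since $E\ge\vs$ we get $I\le CE/\vs^2$. Both bounds on $e$ follow by the Cauchy--Schwarz inequality.

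Let $x(s)$ and $\bar x(s)$ be the quantile functions of $f_t$ and $\bar f_t$. Then
\[
|(F-\bar F)(x(s))|=|\bar F(\bar x(s))-\bar F(x(s))|\le C|x(s)-\bar x(s)| .
\]
Therefore $\int|F-\bar F|^2f\,dw\le CW_2(f_t,\bar f_t)^2\le CE$. Finally,
\[
\iint f^2=\iint f\bar f-\iint(F-\bar F)\,\pw f\le C+C\sqrt{EI}\le CD. \qedhere
\]
\end{proof}

We next discard the mass that is too concentrated or too far from its optimal position. What remains satisfies an approximate conservation law.

\begin{prop}\label{pr:trunc}
Let $A\ge1$, $\lambda=AD$ and $r=A\sqrt E$. There are functions $\phi,q,s$ with $\partial_t\phi+\pw q=s$ such that
\begin{gather}
0\le\phi\le\min(f,2\lambda),\qquad |q-b\phi|\le|e|\phi,\qquad \iint|s|\le CD,\label{eq:t1}\\
\iint(f-\phi)\le\frac CA,\qquad \int_{w-r}^{w+r}\phi(t,v)\,dv\le Cr\quad\text{for all }t,w.\label{eq:t2}
\end{gather}
The constants do not depend on $A$.
\end{prop}

\begin{proof}
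Choose a smooth concave function $\beta$ with $\beta(z)=z$ for $z\le\lambda$, constant for $z\ge2\lambda$, and with $z|\beta''(z)|\le C$. Then $0\le z\beta'(z)\le\beta(z)\le\min(z,2\lambda)$ for $z\ge0$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define
\[
\phi=\zeta\,\beta(f),\qquad q=b\phi+\zeta\,\beta'(f)fe,
\]
where $\zeta$, and below $\zeta'$, is evaluated at $(F-\bar F)/r$. The first two bounds in \eqref{eq:t1} are immediate.

Since $f\in L^2(0,T;H^1)$ and $fe\in L^2$, the chain rule applies and gives
\[
\partial_t\beta(f)+\pw\big(b\beta(f)+\beta'(f)fe\big)=\big(\beta(f)-f\beta'(f)\big)\pw b+f\beta''(f)\,e\,\pw f=:s_0 .
\]
Proposition \ref{pr:apriori} shows that $\iint|s_0|\le CD$. We also have $(\partial_t+b\pw)(F-\bar F)=-fe$. Consequently
\[
s=\zeta s_0+\frac{\zeta'}r\,fe\,\big[\beta'(f)(f-\bar f)-\beta(f)\big].
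\]
The bracket is bounded by $C\lambda$, so the last term has $L^1$ norm at most $C\lambda\sqrt E/r=CD$.

We have $\phi=f$ unless $f>\lambda$ or $|F-\bar F|>r/2$. Chebyshev's inequality and Proposition \ref{pr:apriori} give $\iint(f-\phi)\le CD/\lambda+CE/r^2\le C/A$.

For the last bound, let $v_1\le v_2$ be the extreme points of $[w-r,w+r]$ at which $|F-\bar F|\le r$. If there are none, the integral vanishes. Otherwise it is at most $F(v_2)-F(v_1)\le2r+\bar F(v_2)-\bar F(v_1)\le Cr$.
\end{proof}

\subsection{Crossing of two populations}

Let $f_0^1$ and $f_0^2$ conflict on $\B$, and let both evolve under the same rule. Put
\[
E=\Err^1+\Err^2+\vs,\qquad D=\frac E\vs,\qquad \Omega=\iint_\B\min(f^1,f^2).
\]

\begin{prop}\label{pr:overlap}
There is $c_0>0$ such that, for small $\vs$, the inequality $E\le c_0\vs^{2/3}$ implies $\Omega\ge c\,\vs/E$.
\end{prop}

\begin{proof}
By continuity we may assume that $b^1-b^2\ge c$ on $\B$. Fix $\theta\in C_c^\infty(\B)$ with $0\le\theta\le1$, equal to one in a neighborhood of a closed nondegenerate rectangle $\B'$. Apply Proposition \ref{pr:trunc} to both populations, with $A$ to be chosen. Write $\Av_rg(w)=\frac1{2r}\int_{w-r}^{w+r}g$ and
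\[
\kappa(z)=\tfrac12\,\mathrm{sign}(z)\,(1-|z|/r)_+,\qquad \Psi=\kappa*\phi^2 ,
\]
where the superscripts label the populations. Then
\[
\pw\Psi=\phi^2-\Av_r\phi^2,\qquad \partial_t\Psi=-q^2+\Av_rq^2+\kappa*s^2 .
\]
By \eqref{eq:t2} we have $\Av_r\phi^i\le C$ and $|\kappa|*\phi^i\le Cr$.

The function $\theta\Psi$ is bounded, with bounded $w$-derivative and integrable $t$-derivative. By mollification it is an admissible test function in the equation for $\phi^1$. We obtain
\begin{align*}
\iint\theta\,(q^1\phi^2-\phi^1q^2)={}&\iint\theta\,(q^1\Av_r\phi^2-\phi^1\Av_rq^2)-\iint\theta\phi^1\,(\kappa*s^2)\\
&-\iint\Psi\,(\phi^1\partial_t\theta+q^1\pw\theta+s^1\theta).
\end{align*}
The last two integrals are $O(rD)$ by \eqref{eq:t1}. In the first integral on the right, replacing $q^i$ by $b^i\phi^i$ causes an error $O(\sqrt E)$. Moving the Lipschitz function $b^2$ outside the average causes an error $O(r)$. Thus
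\begin{equation}\label{eq:divcurl}
\iint\theta\,(q^1\phi^2-\phi^1q^2)\ge c\iint\theta\phi^1\Av_r\phi^2-CrD .
\end{equation}

The operator $\Av_{r/2}$ is symmetric, and $\Av_{r/2}\Av_{r/2}g\le2\Av_rg$ for $g\ge0$. For small $r$ it follows that
\[
\iint\theta\phi^1\Av_r\phi^2\ge\frac12\iint_{\B'}(\Av_{r/2}\phi^1)(\Av_{r/2}\phi^2).
\]
Both factors are bounded by $C$. Since $\|F_t^i-\bar F_t^i\|_{L^1}=W_1(f_t^i,\bar f_t^i)\le C\sqrt E$, we have
\[
\iint|\Av_{r/2}(\phi^i-\bar f^i)|\le\iint(f^i-\phi^i)+\frac2r\iint|F^i-\bar F^i|\le\frac CA .
\]
Also $\Av_{r/2}\bar f^i\ge c$ on $\B'$. The right side of \eqref{eq:divcurl} is therefore at least $c_1-C/A-CrD$, with $c_1>0$ and $C$ independent of $A$. Fix $A$ so that $C/A\le c_1/4$. Since
\[
rD=AE^{3/2}/\vs\le Ac_0^{3/2},
\]
we can then fix $c_0$ so that $CrD\le c_1/4$. With these choices $r$ is indeed small when $\vs$ is small.

To bound the left side of \eqref{eq:divcurl}, use \eqref{eq:t1} and $\phi^1\phi^2\le2\lambda\min(f^1,f^2)$. This gives
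\[
\frac{c_1}2\le C\lambda\iint_\B(1+|e^1|+|e^2|)\min(f^1,f^2)\le CD\big(\Omega+\sqrt{E\Omega}\big)\le CD(\Omega+E).
\]
Since $DE\le c_0^2\vs^{1/3}$ tends to zero, we conclude that $\Omega\ge c/D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
At every point, $|u-a^1|^2+|u-a^2|^2\ge\frac12|a^1-a^2|^2$. Hence
\begin{equation}\label{eq:test}
\Err^1+\Err^2\ge\frac12\int_0^T\!\!\int_{\R^k}|a^1-a^2|^2(t,w_1)\prod_{l=1}^k\min(f^1,f^2)(t,w_l)\,dw\,dt\ge c\,\Omega^k ,
\end{equation}
where we restricted each $(t,w_l)$ to $\B$ and used H\"older's inequality in time.

If $E\le c_0\vs^{2/3}$, Proposition \ref{pr:overlap} gives $E\ge c(\vs/E)^k$, that is, $E\ge c\vs^{k/(k+1)}$. If $E>c_0\vs^{2/3}$, the same conclusion holds because $k\ge2$. By Proposition \ref{pr:track} the sum of the two gaps is at least $cE-C\vs$, which proves the claim for small $\vs$.
\end{proof}

\begin{remark}\label{rm:lip}
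Suppose that $u$ has Lipschitz constant $\lambda_0$. The $W_2$ bound of Proposition \ref{pr:track} shows that the tracking error computed with $\bar f^i$ in place of $f^i$ is at most $C(1+\lambda_0)^2E$. Inequality \eqref{eq:test}, written for $\bar f^1$ and $\bar f^2$, then gives
\[
R_\vs(u;f_0^1)+R_\vs(u;f_0^2)\ge c(1+\lambda_0)^{-2}-C\vs .
\]
Uniformly Lipschitz rules therefore lose an amount of order one as $\vs\to0$. This includes truncations of the instantaneous rule of \cite{AHP}, which is a fixed multiple of $2w_d-w-v$.
\end{remark}

\section{Interaction rules that attain the bound}\label{sec:upper}

To prove Theorem \ref{th:main}(ii), we first prescribe a curve of densities $f^j_t$ for each datum. We then find one rule for which all these curves are exact solutions of \eqref{eq:FP}.

\subsection{Branching lanes}

Let $\vs$ be small. Put $t_0=\vs^{k/(k+1)}$ and $\hat t=\max(t,t_0)$, and define
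\[
\rho(t)=(\vs/\hat t\,)^{1/(k+1)},\qquad \vartheta=\rho^{k/2},\qquad \ell=\hat t\,\vartheta,\qquad h=\rho\ell=\vs/\vartheta .
\]
Here $\ell$ is the spacing of the lanes, $h$ is their width and $\vartheta$ is the size of the additional control. The functions $\ell$ and $h$ are nondecreasing, and $\ell(2t)\le2\ell(t)$. On $[0,T]$, using $k\ge2$, we have
\begin{equation}\label{eq:scales}
\vs\le h\le\ell\le T\vartheta\le T\rho,\qquad \rho\le\vs^{1/(k+1)^2},\qquad \int_0^T\vartheta^2dt=\int_0^T\rho^kdt\le Ct_0 .
\end{equation}

The following construction is made for each datum separately, and we omit the index $j$. Let $t_n=2^nt_0$. For each $n\ge0$, partition $\R$ into intervals of length $\ell(t_n)$ and mark one point in each interval. Let $\pi_n(y)$ be the marked point of the interval containing $y$. Let $t\mapsto Y_t(y)$ be the piecewise linear path with $Y_0(y)=y$ and $Y_{t_n}(y)=\pi_n(y)$, and put $Z_t(y)=\Phi_t(Y_t(y))$. Then $|Y_t-y|\le2\ell$ and $|\dot Y_t|\le C\vartheta$, so that
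\begin{equation}\label{eq:Z}
|Z_t(y)-\Phi_t(y)|\le C\ell,\qquad |\dot Z_t(y)-b(t,Z_t(y))|\le C\vartheta .
\end{equation}
For $t\ge t_0$ the set of lanes $Z_t(\I)$ is finite. It has at most $C$ points in any interval of length $\ell(t)$. Indeed, the corresponding labels $y$ lie in an interval of length $C\ell(t)$, which meets a bounded number of cells of the two partitions in use at time $t$.

Let $X_0\sim f_0$ and, independently of $X_0$, solve
\[
d\xi_t=-\vartheta\tanh(\xi_t/h)\,dt+\sqrt\vs\,dB_t,\qquad \xi_0=0 .
\]
Since $\vartheta=\vs/h$ and $h$ is nondecreasing, It\^o's formula gives
\[
\frac d{dt}\EE\cosh(\xi_t/h)\le\frac\vs{h^2}\Big(1-\frac12\EE\cosh(\xi_t/h)\Big).
\]
Therefore
\begin{equation}\label{eq:tail}
\EE\,e^{|\xi_t|/h}\le4 .
\end{equation}

Define $f_t$ as the law of $X_t=Z_t(X_0)+\xi_t$. Conditioning the drift on $X_t$, as in \cite{Gyo}, shows that
\begin{equation}\label{eq:design}
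\partial_tf+\pw\big((\K[f]+g)f\big)=\frac\vs2\pw^2f,
\end{equation}
where
\[
g(t,w)=\EE\big[\dot Z_t(X_0)-\vartheta\tanh(\xi_t/h)\,\big|\,X_t=w\big]-\K[f_t](w).
\]
We choose a Borel version of $g$ with $|g|\le C$ everywhere. By \eqref{eq:Z} and \eqref{eq:tail}, we have $W_1(f_t,\bar f_t)\le C\ell$ and $\EE\xi_t^2\le Ch^2$. Since $a=b-\K[\bar f]$ and $b$ is Lipschitz, Jensen's inequality gives
\begin{equation}\label{eq:g}
\int|g-a|^2f_t\,dw\le C(\vartheta^2+h^2+\ell^2)\le C\vartheta^2 .
\end{equation}

\subsection{Choice of the lanes}

For $t\ge t_0$, let $d_i(t,w)$ be the distance from $w$ to the lanes $Z^i_t(\I)$ of the $i$-th population. We measure the proximity of different populations by
\[
q_{ij}(t)=\int\exp\Big(-\frac{d_i(t,Z^j_t(y))}{2kh}\Big)f_0^j(y)\,dy,\qquad q(t)=\max_{i\ne j}q_{ij}(t).
\]
We assume $M\ge2$, since for $M=1$ the rule $u=a^1$ suffices.

\begin{prop}\label{pr:lanes}
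The marked points can be chosen so that $\int_{t_0}^Tq^k\,dt\le Ct_0$, and so that $\sup_{[t_0,T]}q\to0$ as $\vs\to0$.
\end{prop}

\begin{proof}
Choose all marked points independently and uniformly in their cells. Fix $i\ne j$ and $t\in[t_n,t_{n+1}]$. One of the levels $n$ and $n+1$ enters $Y^j_t$ with weight at least $\frac12$. Condition on all marked points except those of population $j$ at this level. Then $q_{ij}(t)$ is a sum of independent variables $\eta_Q$, one for each cell $Q$ of this level. By \eqref{eq:scales}, they satisfy $0\le\eta_Q\le\Lambda|Q|\le C\rho$.

For each $y$, the point $Z^j_t(y)$ has conditional density at most $C/\ell$, supported in an interval of length $C\ell$. The integral of $e^{-d_i/(2kh)}$ over this interval is at most $Ch$, because $h\le\ell$ and there are at most $C$ lanes per length $\ell$. Hence $\sum_Q\EE\eta_Q\le Ch/\ell=C\rho$. It follows that
\[
\EE\,e^{q_{ij}/\rho}\le\prod_Q\big(1+C\,\EE\eta_Q/\rho\big)\le C .
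\]
Summing over $i\ne j$ and integrating in time, we find a realization with
\begin{equation}\label{eq:expint}
\int_{t_0}^T\rho^ke^{q/\rho}\,dt\le Ct_0 .
\end{equation}
The first claim follows from $q^k\le k!\,\rho^ke^{q/\rho}$.

The lanes move with bounded speed, $h\ge\vs$, and $\dot h/h\le1/t_0\le1/\vs$. Thus $q$ has Lipschitz constant at most $C/\vs$. Suppose that $q\ge q_0$ at some time, for a fixed $q_0>0$. Then $q\ge q_0/2$ on an interval of length $cq_0\vs$. Since $\rho^k\ge ct_0$, inequalities \eqref{eq:expint} and \eqref{eq:scales} imply
\[
q_0\,\vs\,\exp\big(\tfrac12q_0\,\vs^{-1/(k+1)^2}\big)\le C .
\]
This fails for small $\vs$, which proves the second claim.
\end{proof}

\subsection{Construction of the rule}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
We construct a rule with $|u|\le C$ such that, for every $j$,
\begin{equation}\label{eq:goal}
\U[f^j_t]=g^j(t,\cdot),\qquad \int_0^T\!\!\int|u-g^j(t,w_1)|^2\,d(f^j_t)^{\otimes k}\,dt\le Ct_0 .
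\end{equation}
By \eqref{eq:design} and uniqueness, $f^j$ is then the solution of \eqref{eq:FP} with datum $f_0^j$. By \eqref{eq:g} and \eqref{eq:scales}, its tracking error is at most $Ct_0$. Proposition \ref{pr:track} then gives the theorem.

\emph{Times $t<t_0$.} By linear independence there are bounded Lipschitz functions $\varphi_l$ with $\int\varphi_lf_0^i=\delta_{il}$. For $t<t_0$ we have $W_1(f^i_t,f^i_0)\le Ct_0$, so the matrix $(\int\varphi_lf^i_t)$ is close to the identity. Suitable combinations $\psi_j(t,\cdot)$ of the $\varphi_l$ are therefore uniformly bounded and satisfy $\int\psi_jf^i_t=\delta_{ij}$. Put
\[
u=\sum_jg^j(t,w_1)\,\psi_j(t,w_2).
\]
This rule has the required averages. It is bounded, so it contributes at most $Ct_0$ to the integral in \eqref{eq:goal}.

\emph{Times $t\ge t_0$.} We omit $t$ from the notation. Let $\iota(w_1,\dots,w_k)$ be the smallest index $i$ minimizing $\sum_ld_i(w_l)$. This is the group's guess of the population it belongs to. For $X=Z^j(X_0)+\xi$ we have $d_j(X)\le|\xi|$ and $d_i(X)\ge d_i(Z^j(X_0))-|\xi|$. Markov's inequality, independence and \eqref{eq:tail} give
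\begin{equation}\label{eq:decode}
(f^j)^{\otimes k}(\iota\ne j)\le\sum_{i\ne j}\Big(\EE\exp\frac{d_j(X)-d_i(X)}{2kh}\Big)^k\le M(4q)^k .
\end{equation}
The rule $g^\iota(w_1)$ is thus usually correct, but its average under $f^j$ has the bias
\[
r^j(w_1)=g^j(w_1)-\int g^{\iota(w_1,\cdot)}(w_1)\,d(f^j)^{\otimes(k-1)} .
\]
We have $|r^j|\le C$, and \eqref{eq:decode} gives $\int|r^j|^2f^j\le Cq^k$.

To remove the bias we use partners that are far from all foreign lanes. Let
\[
S_j=\big\{w:\ e^{-d_i(w)/h}\le q^k\ \text{for all }i\ne j\big\}.
\]
Markov's inequality and \eqref{eq:tail} give
\[
f^i(S_j)\le4q^k\quad(i\ne j),\qquad
f^j(\R\setminus S_j)\le\sum_{i\ne j}q^{-1/2}\int e^{-d_i/(2kh)}f^j\le4Mq^{1/2}.
\]
By Proposition \ref{pr:lanes}, the matrix $G_{ij}=f^i(S_j)$ is uniformly close to the identity. Its inverse is bounded and has off-diagonal entries $O(q^k)$. The functions $\psi_j=\sum_l(G^{-1})_{lj}\one_{S_l}$ therefore satisfy
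\[
|\psi_j|\le C,\qquad \int\psi_jf^i=\delta_{ij},\qquad \int|\psi_j|f^i\le Cq^k\quad(i\ne j).
\]
Define
\[
u=g^{\iota(w_1,\dots,w_k)}(w_1)+\sum_ir^i(w_1)\,\psi_i(w_2).
\]
Then $|u|\le C$ and $\U[f^j]=g^j$ for all $j$. Moreover,
\[
|u-g^j(w_1)|^2\le C\Big(\one_{\{\iota\ne j\}}+|r^j(w_1)|^2+\sum_{i\ne j}|\psi_i(w_2)|\Big).
\]
The integral of the right side against $(f^j)^{\otimes k}$ is at most $Cq^k$. Proposition \ref{pr:lanes} now gives \eqref{eq:goal}.
\end{proof}

\section{Boltzmann models for all bounded initial densities}\label{sec:all}

We now show that the gap disappears with the noise on the whole class $\D$, without any regularity assumption. A binary rule is \emph{symmetric} if $u(t,w,v)=u(t,v,w)$. Both partners then receive the same control, which is the basic form of interaction in \cite{AHP}.

\begin{thm}\label{th:all}
For every $\eta>0$ there are Lipschitz binary rules $u_1,\dots,u_m$ and $\delta>0$ such that
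\[
\frac1m\sum_{l=1}^mJ_{\epsi,\vs}(u_l;f_0)\le V_\vs(f_0)+\eta\qquad\text{for all }f_0\in\D\text{ and }0\le\epsi,\vs\le\delta .
\]
The same holds with symmetric rules if $V_\vs$ is replaced by $V^{\rm c}_\vs$.
\end{thm}

The index $l$ is drawn once, independently of the population. It serves only to break ties in a rounding procedure.

\subsection{Reduction to finitely many feedbacks}

\begin{prop}\label{pr:plans}
For a Lipschitz binary rule $u$ and initial measures $f_0,g_0$ with first moments,
\begin{equation}\label{eq:stab}
\begin{aligned}
|J_{\epsi,\vs}(u;f_0)-J_0(u;g_0)|&\le C_u\big(W_1(f_0,g_0)+\sqrt\epsi+\sqrt\vs\big),\\
|V_\vs(f_0)-V_0(g_0)|&\le C\big(W_1(f_0,g_0)+\sqrt\vs\big).
\end{aligned}
\end{equation}
The first bound also holds for the $W_1$ distance between the solutions. For every $\eta>0$ there is a finite set $\mathcal A$ of feedbacks with $\min_{a\in\mathcal A}J_0(a;f_0)\le V_0(f_0)+\eta$ on $\D$. The same statements hold for $V^{\rm c}$, with feedbacks independent of $w$.
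\end{prop}

\begin{proof}
The solution of \eqref{eq:boltz} or \eqref{eq:FP} is the law of a process with drift $\K[f]+\U[f]$. Its martingale part has variance at most $C_u(\epsi+\vs)$. Coupling the initial data optimally and applying Gronwall's lemma gives the first bound. For the second, use the same control process for both data.

Since $\D$ is compact for $W_1$, it remains to find a nearly optimal feedback for each single $f_0\in\D$. Take a nearly optimal noiseless process. By truncation we may assume that $\alpha$ is bounded, which settles the case of $V^{\rm c}$.

In the general case, put $\tilde X_t=X_t+\sigma G$, with $G$ an independent standard Gaussian variable. The law $\tilde f_t$ of $\tilde X_t$ is transported by the field $\tilde b(t,w)=\EE[\dot X_t\,|\,\tilde X_t=w]$. This field is bounded uniformly in $\sigma$. It is Lipschitz in $w$, since $\pw\tilde b=\sigma^{-2}\mathrm{Cov}(\dot X_t,X_t\,|\,\tilde X_t=w)$ and $X_t$ is bounded. Let $f_t$ be the transport of $f_0$ by $\tilde b$, and put $a=\tilde b-\K[f_t]$. Then $\|f_t-\tilde f_t\|_{L^1}\le\|f_0-\tilde f_0\|_{L^1}\to0$ as $\sigma\to0$. Also
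\[
\int a^2\tilde f_t\le\EE\big|\dot X_t-\K[f_t](\tilde X_t)\big|^2\longrightarrow\EE\alpha_t^2 .
\]
The densities $f_t$ are supported in a fixed compact set, so $\limsup_{\sigma\to0}J_0(a;f_0)\le\mathcal J$.
\end{proof}

\subsection{Rounding by symmetric interactions}

\begin{prop}\label{pr:sweep}
Put $K_1=\|K\|_\infty+1$ and $A=4K_1+1$. Let $H_i$ be finitely many disjoint compact intervals of length at most $s$, with right endpoints $z_i$, and let $\delta>0$. There is a Lipschitz function $g$ with $|g|\le2A$ that has the following property. Under the noiseless dynamics with $u=g(w)+g(v)$, every characteristic starting in $H_i$ is within $4\delta$ of $z_i$ at time $s$, provided the initial mass outside $\bigcup_iH_i$ is at most $1/(2A)$.
\end{prop}

\begin{proof}
Reduce $\delta$ so that the intervals $[\min H_i-5\delta,z_i+2\delta]$ are disjoint. On them put $g(w)=A\min(1,(z_i-w)/\delta)$, and extend $g$ to a Lipschitz function with $|g|\le2A$. Consider the characteristics starting in $\bigcup_iH_i$, up to the first time when one of them reaches an end of its enlarged interval. They satisfy
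\[
\dot X=g(X)+\bar g(t)+d,\qquad |d|\le K_1,
\]
where $\bar g$ is the integral of $g(X)$ over these characteristics.

Since $\bar g\le A$, a characteristic from $H_i$ cannot pass $z_i+\delta(1+K_1/A)$. Hence $g(X)\ge-A-K_1$, and so $\bar g\ge-A-K_1$. It follows that $\dot X\ge-2K_1$ whenever $X\le z_i-\delta$. Over any time interval of length $\Delta$, the increment of $X$ is thus at least $-2K_1\Delta-3\delta$.

Let $\mu\le1$ be the mass of these characteristics. Integrating the equation over them and over the time interval gives $(1+\mu)\int\bar g\,dt\ge-\mu(3K_1\Delta+3\delta)$. In particular $\int\bar g\,dt\ge-3K_1\Delta-3\delta$. On a time interval where $X\le z_i-\delta$, the increment of $X$ is therefore at least $(A-4K_1)\Delta-3\delta=\Delta-3\delta$. We conclude that
\[
\min(X_0+t,\,z_i-\delta)-3\delta\le X_t\le z_i+\delta(1+K_1/A).
\]
The ends of the enlarged intervals are never reached, and the claim follows at $t=s$.
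\end{proof}

\subsection{Storing and executing a plan}

\begin{proof}[Proof of Theorem \ref{th:all}]
By \eqref{eq:stab} it suffices to treat $\epsi=\vs=0$. Fix $\mathcal A$ as in Proposition \ref{pr:plans}, and let $n$ be large. Constants may depend on $\mathcal A$ but not on $n$.

Divide $\I$ into $n$ equal cells with right endpoints $x_i$. Let $\mu_i\le2\Lambda/n$ be their masses under $f_0$. We build one rule for each offset $\omega\in\{0,n^{-2},\dots,1-n^{-2}\}$. Define the \emph{code} $p=(p_1,\dots,p_n)$ of $f_0$ by $p_i=\lfloor n^2\mu_i+\omega\rfloor$. Call $f_0$ \emph{good} for $\omega$ if every $n^2\mu_i+\omega$ is at distance at least $1/(3n^2)$ from the integers. Each cell excludes at most one offset, so every datum is good for all but a fraction $1/n$ of the offsets. Fix $\omega$.

\emph{Storing the code.} Apply Proposition \ref{pr:sweep} to the cells, shortened slightly on the left. In time $2/n$, this brings every datum as close as we wish in $W_1$ to $\sum_i\mu_i\delta_{x_i}$.

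We describe the next $n$ steps for exactly atomic states and good data. Put $s_0=2/n$ and $s_j=n^{-10j}$ for $j\ge1$. Before step $j$, atom $i$ is at a point $x_i(p_1,\dots,p_{j-1})$ within $n^{-2}$ of $x_i$. For distinct $(i,p_1,\dots,p_{j-1})$ these points are at least $s_{j-1}$ apart.

Let $\varphi_j$ be Lipschitz with values in $[0,1]$, and equal to $\delta_{ij}$ within $1/(2n)$ of each $x_i$. Use the rule $n^5(\varphi_j(w)+\varphi_j(v))$ for a time $n^{-3}s_j$. Atom $i$ moves by $s_jn^2(\delta_{ij}+\mu_j)$, with an error at most $\|K\|_\infty n^{-3}s_j$. For large $n$ it lands in the interval
\[
x_i(p_1,\dots,p_{j-1})+s_j\Big(n^2\delta_{ij}+p_j-\omega+\Big[\frac1{6n^2},\,1-\frac1{6n^2}\Big]\Big).
\]
For distinct $(i,p_1,\dots,p_j)$ these intervals are disjoint, because $n^2s_j=o(s_{j-1})$. Their right endpoints are at least $s_j$ apart, and we call them $x_i(p_1,\dots,p_j)$. Proposition \ref{pr:sweep} brings the atoms arbitrarily close to these points in time $s_j$. The total displacement in all these steps is $O(n^{-8})$, which closes the induction.

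The procedure ends at a time $\tau\le3/n$. It uses only symmetric rules, and $\int_0^\tau\|u(t)\|_\infty^2dt\le C/n$. Each step is Lipschitz for $W_1$, and the points $x_i(p)$ do not depend on the accuracies of the roundings. We choose these accuracies in reverse order. The state at time $\tau$ is then as close as we wish to $\sum_i\mu_i\delta_{x_i(p)}$, uniformly over good data. The final accuracy will be fixed after the rule on $[\tau,T]$.

\emph{Separating the plans.} For every code $p$ that occurs, choose a datum $f_0^p$ with this code and a feedback $a^p\in\mathcal A$ that is $\eta$-optimal for it. Every datum with code $p$ is within $C/n$ of $f_0^p$ in $W_1$. Let $\bar f^p$ and $b^p$ be the corresponding density and velocity. Let $\tilde y_i^p$ be the integral curve of $b^p$ with $\tilde y_i^p(\tau)=x_i(p)$, and put
\[
y_i^p(t)=\tilde y_i^p(t)+(t-\tau)\theta_i^p,\qquad |\theta_i^p|\le1/n .
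\]
We claim that the $\theta_i^p$ can be chosen so that the points
\[
\big(y_i^p(t),y_j^p(t)\big)\in\R^2,\qquad i\ne j,
\]
are distinct and off the diagonal for every $t\in[\tau,T]$.

For a fixed code this holds when the $\theta_i^p$ are small, since integral curves do not meet. At $t=\tau$ it holds by construction. A coincidence of $(p,i,j)$ and $(p',i',j')$ with $p\ne p'$ at a later time forces $(\theta_i^p-\theta_{i'}^{p'},\theta_j^p-\theta_{j'}^{p'})$ to lie on a fixed locally Lipschitz curve in the plane. This excludes only a null set of parameters, which proves the claim. By compactness there is $r\in(0,1/n]$ such that these points stay at distance at least $5r$ from each other and from the diagonal, in the maximum norm.

\emph{Executing the plan.} Let $\chi$ be Lipschitz with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $t\ge\tau$ define
\[
u(t,w,v)=\sum_p\sum_{i\ne j}\chi\Big(\frac{w-y_i^p}r\Big)\chi\Big(\frac{v-y_j^p}r\Big)\Big[a^p(t,w)-\frac{(w-y_i^p)+(v-y_j^p)}r\Big].
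\]
The terms have disjoint supports, so $|u|\le C$. The rule vanishes on the diagonal. It is symmetric if the $a^p$ do not depend on $w$.

Start from $\sum_i\mu_i\delta_{x_i(p)}$ at time $\tau$. Let $X_i$ be the positions of the atoms, $e_i=X_i-y_i^p$ and $\bar e=\sum_i\mu_ie_i$. As long as all $|e_i|\le r$, the state is within $C/n$ of $\bar f^p_t$ in $W_1$. Using $\mu_i\le C/n$, we find
\[
\dot e_i=-\frac1r\sum_{j\ne i}\mu_j(e_i+e_j)+O(1/n)=-\frac{e_i+\bar e}r+O(1/n).
\]
This gives first $|\bar e|\le Cr/n$ and then $|e_i|\le Cr/n$. For large $n$ the condition $|e_i|\le r$ therefore persists up to time $T$, and $u(t,X_i,X_j)=a^p(t,X_i)+O(1/n)$ for $i\ne j$.

Now choose the accuracy at time $\tau$ so that, by \eqref{eq:stab}, the cost on $[\tau,T]$ differs from that of the atomic state by at most $1/n$. For good data we obtain
\[
J_0(u;f_0)\le J_0(a^p;f_0^p)+C/n\le V_0(f_0)+\eta+C/n .
\]
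For all data $J_0(u;f_0)\le C$, since $\int_0^T\|u(t)\|^2_\infty dt\le C$. The average over $\omega$ is thus at most $V_0(f_0)+\eta+C/n$. Taking $n$ large proves the theorem, since $\eta$ was arbitrary. The proof for $V^{\rm c}$ is the same and produces symmetric rules.
\end{proof}

\section{Applications to opinion consensus}\label{sec:ex}

We verify Definition \ref{def:reg} in two situations. In both we construct a feedback with $p=-\nu\bar\alpha$ and deduce \eqref{eq:growth} from \eqref{eq:ident}.

\subsubsection*{Linear compromise}

The basic model of \cite{AHP} has $P=1$ and a quadratic cost, with $w_d\in\I$. To meet our boundedness assumptions we modify it far from $\I$. Let $\chi$ be smooth and bounded, with $\chi''$ bounded, $0\le\chi'\le1$, and $\chi(w)=w$ for $|w|\le R_0$. Put
\[
K(w,v)=\chi(v)-\chi(w),\qquad L(w)=\int_{w_d}^w(\chi(z)-w_d)\,dz .
\]

\begin{prop}\label{pr:lin}
Given $T,\nu>0$, let $R_0$ be large enough. Then every datum in $\D$ is regular. Two data conflict if they have different means and are bounded below by a positive constant on a common interval.
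\end{prop}

\begin{proof}
Let $\gamma_0,\gamma_1$ solve
\[
-\dot\gamma_0=\frac1\nu-\gamma_0^2,\qquad -\dot\gamma_1=\frac1\nu-2\gamma_1-\gamma_1^2,\qquad \gamma_0(T)=\gamma_1(T)=0 .
\]
Both are positive on $[0,T)$. Let $m$ solve $\dot m=-\gamma_0(m-w_d)$, starting from the mean of $f_0$. Put
\[
a(t,w)=-\gamma_0(m-w_d)-\gamma_1(w-m)\qquad\text{for }|w|\le3,
\]
and extend $a$ continuously by constants in $w$. Then $m$ is the mean of $\bar f$, and $|\bar X_t|\le3$. Substitution in \eqref{eq:adj} shows that $p=-\nu\bar\alpha$ for $y\in\I$.

The function $L$ is convex, and $|\chi(X)-X|\le(|X|-R_0)_+\le(X-\bar X)^2/(R_0-3)$. For a noiseless process we therefore have $\mathcal N(X)\ge-C\|\alpha-\bar\alpha\|^2/(R_0-3)$, with $C$ independent of $R_0$. For large $R_0$, identity \eqref{eq:ident} gives \eqref{eq:growth}.

The difference $\gamma=\gamma_0-\gamma_1$ solves $-\dot\gamma=2\gamma_1(1-\gamma)-\gamma^2$ with $\gamma(T)=0$. Hence $0<\gamma<1$ on $[0,T)$. For two data and $|w|\le3$,
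\[
a^1-a^2=-\gamma\,(m^1-m^2),\qquad b^1-b^2=(1-\gamma)(m^1-m^2).
\]
Both are nonzero near $t=0$. Since the flows are bi-Lipschitz, the densities remain bounded below on a common interval for a short time.
\end{proof}

Two distinct probability densities are linearly independent. Thus, for any pair as in Proposition \ref{pr:lin}, the best worst-case gap of binary rules has exact order $\vs^{2/3}$. Over the whole class $\D$, the best expected gap of randomized binary rules tends to zero with $\vs$ by Theorem \ref{th:all}, and is at least $c\vs^{2/3}$ by Theorem \ref{th:main}(i).

\subsubsection*{Nonlinear compromise}

The next statement covers smooth bounded confidence interactions and truncated Sznajd-type interactions. Lipschitz regularity of optimal feedbacks under strong penalization is known \cite{BR}, and we include the short argument needed here. Let $p^\circ[f_0]$ be the solution of \eqref{eq:adj} at time zero for the uncontrolled flow.

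\begin{prop}
There is $\nu_0=\nu_0(K,L,T)$ such that every datum in $\D$ is regular for $\nu\ge\nu_0$. Suppose that $f_0^1,f_0^2\in\D$ are bounded below by a positive constant near a point where $\K[f_0^1]\ne\K[f_0^2]$ and $p^\circ[f_0^1]\ne p^\circ[f_0^2]$. Then they conflict for all large $\nu$.
\end{prop}

\begin{proof}
Consider continuous functions $\alpha(t,y)$ with $|\alpha|\le1$ and Lipschitz constant at most $\kappa$ in $y$. For each of them solve
\[
\partial_t\Phi_t(y)=\int K(\Phi_ty,\Phi_ty')f_0(y')\,dy'+\alpha(t,y),\qquad \Phi_0(y)=y .
\]
If $\kappa=\kappa(K,T)$ is small, Gronwall's lemma shows that the difference quotients of $\Phi_t$ lie between two positive constants. The solution $p$ of \eqref{eq:adj} is bounded, Lipschitz in $y$, and Lipschitz with respect to $\alpha$ in the supremum norm. All these constants are independent of $\nu$ and $f_0$.

For large $\nu$, the map $\alpha\mapsto-p/\nu$ is therefore a contraction of our set of functions. Its fixed point defines a continuous feedback by $a(t,\Phi_ty)=\alpha(t,y)$. Then \eqref{eq:ident} and \eqref{eq:rem} give \eqref{eq:growth} with constant $\nu/2-C$.

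As $\nu\to\infty$, we have $\nu a(0,\cdot)\to-p^\circ[f_0]$ and $b(0,\cdot)\to\K[f_0]$ uniformly. The last claim follows by continuity near $t=0$, as in the previous proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

When the control is paid for in each encounter, noise sets the limit on what a binary rule can achieve. For finitely many regular, linearly independent initial densities that include a conflicting pair, the unavoidable gap in the Fokker--Planck model has order $\vs^{2/3}$. Observing $k$ agents improves the exponent to $k/(k+1)$. Rules that reach this order cannot be uniformly Lipschitz, and those constructed here use the fine structure of the opinion distribution to carry information.

The exact order over the whole class $\D$ remains open, as does the sharp order for symmetric rules. We have not treated diffusion that degenerates at the extreme opinions. Finally, the lower bound uses the fact that populations on a line cannot pass each other without meeting, so multidimensional opinions may follow a different law.

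\end{document}
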